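\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\T}{\operatorname{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}[1]{\|#1\|_\infty^b}

\begin{document}

\title{Delay-agnostic Asynchronous Optimization:\\
A Short Proof by Contraction of Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Liu, Magn\'usson, and Johansson proved that asynchronous DGD and
DGD-ATC converge on smooth, strongly convex problems with step-sizes
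that ignore the delays. The usual route to such a result is to produce
a fixed point and then follow the error through time, using nested boxes
or inequalities for delayed sequences. This paper gives a shorter proof.
The whole run of either algorithm is the fixed point of a contraction on
a space of sequences. This contraction maps convergent sequences to
convergent sequences, so Banach's theorem yields convergence under total
asynchrony together with the existence of the synchronous fixed point.
The same map preserves a geometric error bound, which gives the linear
rate under partial asynchrony. The resulting bound is at least as strong
as the original one, and an example for DGD attains it at every iteration.
\end{abstract}

\section{Introduction}

In distributed optimization, the nodes of a network minimize a sum of
private costs by exchanging messages with their neighbors. An asynchronous
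method lets each node proceed with whatever messages it has. This removes
waiting, but the analysis must then handle updates that mix information
of different ages.

Wu et al.~\cite{wu} showed that two standard methods tolerate such delays
with fixed, delay-free step-sizes: decentralized gradient descent
(DGD)~\cite{yuan} and its adapt-then-combine variant
(DGD-ATC)~\cite{chen}. Their main result has two parts, convergence under
total asynchrony \cite[Theorem~1]{wu} and a linear rate under partial
asynchrony \cite[Theorem~2]{wu}. It was extended to composite and to
merely convex costs in~\cite{wu2}.

The result holds because the synchronous update contracts a block-wise
maximum norm. Two techniques are commonly used to carry this property
over to asynchronous runs. One cuts time into macro-iterations and shows
by induction that the iterates enter ever smaller boxes
\cite{baudet,bertsekas,bt}; see \cite{elbaz} for a survey. The other
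derives a delayed inequality for the error and applies sequence
lemmas~\cite{fj}. The proof in \cite{wu} relies on the second. Both
measure the distance to a fixed point that has been obtained beforehand.

This paper instead applies Banach's theorem to the trajectory itself.
The idea is borrowed from the fixed-point approach to the stability of
delay equations, developed by Burton and coauthors~\cite{burton} and used
for difference equations in, e.g.,~\cite{islam}. The contributions are:
\begin{enumerate}
\item A self-contained proof of convergence under total asynchrony that
needs no prior existence result, no boundedness argument, no
macro-iterations, and no sequence lemma.
\item A proof of the linear rate from the same principle, for both
algorithms at once and on the full step-size ranges of \cite{wu}.
\item As a by-product, a sharper error bound, with an example in which it
is an equality.
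\end{enumerate}

Section~\ref{sec:sync} sets up the problem and the synchronous methods.
Section~\ref{sec:async} describes the asynchronous methods and the map on
trajectories. Section~\ref{sec:conv} states the theorems and compares the
proof with earlier ones. Section~\ref{sec:example} gives the example, and
Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection*{Notation and Preliminaries}

Let $\N=\{0,1,\ldots\}$, let $\|\cdot\|$ be the Euclidean norm, and set
$0^0=1$. A differentiable $f:\R^d\to\R$ is $L$-smooth and $\mu$-strongly
convex, where $0<\mu\le L$, if for all $u,v\in\R^d$,
\begin{equation}\label{eq:class}
\begin{split}
\|\nabla f(u)-\nabla f(v)\|&\le L\|u-v\|,\\
\langle\nabla f(u)-\nabla f(v),u-v\rangle&\ge\mu\|u-v\|^2.
\end{split}
\end{equation}
For $\bx\in\R^{nd}$ with blocks $x_1,\ldots,x_n\in\R^d$, put
$\bn{\bx}=\max_i\|x_i\|$. The bounded sequences $Y=(\by^k)_{k\in\N}$ in
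$\R^{nd}$ form a Banach space $\ell^\infty$ with norm
$\|Y\|_{\sup}=\sup_k\bn{\by^k}$, and the convergent sequences form a
closed subspace. Beyond calculus, we use only Banach's theorem: a map
from a non-empty closed subset of a Banach space into itself, with
Lipschitz constant less than one, has a fixed point.

\section{Problem Formulation and Synchronous Algorithms}\label{sec:sync}

\subsection{Consensus Optimization}

The nodes $\V=\{1,\ldots,n\}$ of a connected undirected graph seek to
minimize $\sum_{i\in\V}f_i(x)$ over $x\in\R^d$, where only node $i$ knows
$f_i$. Let $\Nb_i$ consist of $i$ and its neighbors. Let $W=(w_{ij})$ be
an averaging matrix: it is symmetric, its rows sum to one, $w_{ij}>0$ for
$j\in\Nb_i$, and $w_{ij}=0$ otherwise. Symmetry and connectivity will
play no role. The next assumption follows from Assumptions 1 and 2
of~\cite{wu}.

\begin{assumption}\label{asm:f}
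For every $i\in\V$, the cost $f_i$ satisfies \eqref{eq:class} with
constants $0<\mu_i\le L_i$.
\end{assumption}

\subsection{DGD and DGD-ATC}

Both methods iterate $\bx^{k+1}=\T(\bx^k)$, where block $i$ of $\T(\bx)$ is
\begin{align*}
\text{DGD:}\quad&\textstyle\sum_{j\in\Nb_i}w_{ij}x_j-\alpha\nabla f_i(x_i),\\
\text{DGD-ATC:}\quad&\textstyle\sum_{j\in\Nb_i}w_{ij}(x_j-\alpha\nabla f_j(x_j)).
\end{align*}
The step-size conditions of \cite{wu} are
\begin{equation}\label{eq:step}
\begin{aligned}
\text{DGD:}\quad&0<\alpha<2\min_i\,(w_{ii}/L_i),\\
\text{DGD-ATC:}\quad&0<\alpha<2/\max_i L_i,
\end{aligned}
\end{equation}
and the convergence factor given there is $\rho=\sqrt{1-\delta}$, with
\begin{equation}\label{eq:delta}
\begin{aligned}
\text{DGD:}\quad&\delta=\alpha\min_i\mu_i(2-\alpha L_i/w_{ii}),\\
\text{DGD-ATC:}\quad&\delta=\alpha\min_i\mu_i(2-\alpha L_i).
\end{aligned}
\end{equation}
Condition \eqref{eq:step} makes $\delta$ positive.

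In either method, a node forms an average of gradient steps:
\begin{equation}\label{eq:T}
\T_i(\bx)=\sum_{j\in\Nb_i}w_{ij}\big(x_j-\gamma_{ij}\nabla f_j(x_j)\big).
\end{equation}
For DGD, $\gamma_{ii}=\alpha/w_{ii}$ and $\gamma_{ij}=0$ when $j\ne i$.
For DGD-ATC, $\gamma_{ij}=\alpha$. In both cases \eqref{eq:step} gives
$0\le\gamma_{ij}L_j<2$. Define
\begin{equation}\label{eq:q}
c_{ij}=\max_{\lambda\in[\mu_j,L_j]}|1-\gamma_{ij}\lambda|,\qquad
q=\max_{i\in\V}\sum_{j\in\Nb_i}w_{ij}c_{ij}.
\end{equation}

\begin{lemma}\label{lem:T}
Under Assumption~\ref{asm:f} and \eqref{eq:step}, we have $q\le\rho<1$,
and for all $i\in\V$ and $\bu,\bv\in\R^{nd}$,
\begin{equation}\label{eq:contr}
\|\T_i(\bu)-\T_i(\bv)\|\le q\max_{j\in\Nb_i}\|u_j-v_j\|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:T}.
\end{proof}

The ingredients of this lemma are known. Chen and Sayed~\cite{chen}
proved a block-maximum-norm contraction for DGD-ATC with twice
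differentiable costs, using the constants $c_{ij}$. Absorbing the DGD
gradient into the diagonal term is taken from~\cite{wu}.

\section{Asynchronous Algorithms}\label{sec:async}

\subsection{Asynchronous DGD and DGD-ATC}

Node $i$ updates at the iterations in a set $\K_i\subseteq\N$. At
$k\in\K_i$, it uses the value that node $j\in\Nb_i$ held at iteration
$s_{ij}^k\in\{0,\ldots,k\}$, where $s_{ii}^k=k$. We call these sets and
indices the \emph{schedule}. For any sequence $Y=(\by^k)$, let
\[
Y[i,k]=\big(y_j^{s_{ij}^k}\big)_{j\in\Nb_i}
\]
be the blocks that node $i$ would read from $Y$ at $k\in\K_i$. These are
exactly the arguments that $\T_i$ needs. The run $X=(\bx^k)$ of either
asynchronous method of \cite{wu} is determined by $\bx^0$ and
\begin{equation}\label{eq:async}
x_i^{k+1}=\begin{cases}
\T_i(X[i,k]),&k\in\K_i,\\
x_i^k,&k\notin\K_i.
\end{cases}
\end{equation}

\subsection{The Run as a Fixed Point}

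Fix $\bx^0$ and the schedule. Suppose that the nodes execute
\eqref{eq:async} but read all arguments of $\T_i$, including their own
block, from a prescribed sequence $Y$. Call the output $Z=\Phi(Y)$. Thus
$\bz^0=\bx^0$ and
\begin{equation}\label{eq:Phi}
z_i^{k+1}=\begin{cases}
\T_i(Y[i,k]),&k\in\K_i,\\
z_i^k,&k\notin\K_i.
\end{cases}
\end{equation}
Setting $Z=Y$ recovers \eqref{eq:async}, so \emph{$X$ is the one and only
fixed point of $\Phi$}. If $t=t(i,k)$ denotes the largest element of
$\K_i$ that is less than $k$, then \eqref{eq:Phi} says
\begin{equation}\label{eq:last}
z_i^k=\begin{cases}
\T_i(Y[i,t]),&\text{if $t$ exists},\\
x_i^0,&\text{otherwise}.
\end{cases}
\end{equation}

The next lemma holds for every schedule. It says that the run has every
closed property that $\Phi$ passes from its input to its output.

\begin{lemma}\label{lem:S}
Let Assumption~\ref{asm:f} and \eqref{eq:step} hold. If
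$\cS\subseteq\ell^\infty$ is non-empty and closed, and
$\Phi(\cS)\subseteq\cS$, then $X\in\cS$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:S}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We consider the two models of asynchrony from \cite{bt}. Each theorem
follows from Lemma~\ref{lem:S} by choosing a set $\cS$.

\begin{assumption}[total asynchrony]\label{asm:total}
For all $i\in\V$ and $j\in\Nb_i$, the set $\K_i$ is infinite, and
$s_{ij}^k\to\infty$ as $k\to\infty$ in $\K_i$.
\end{assumption}

\begin{theorem}[total asynchrony]\label{thm:total}
Let Assumptions~\ref{asm:f} and~\ref{asm:total} and condition
\eqref{eq:step} hold. For either method, the synchronous map $\T$ has a
unique fixed point $\bx^\star$, and the asynchronous iterates
\eqref{eq:async} converge to $\bx^\star$ from every $\bx^0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:total}.
\end{proof}

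A rate in terms of $k$ requires quantitative control of the schedule.

\begin{assumption}[partial asynchrony]\label{asm:partial}
There are $B,D\in\N$ such that, for all $i\in\V$,
\begin{enumerate}
\item $\K_i$ meets $\{k,\ldots,k+B\}$ for every $k\in\N$;
\item $s_{ij}^k\ge k-D$ for every $k\in\K_i$ and $j\in\Nb_i$.
\end{enumerate}
\end{assumption}

\begin{theorem}[partial asynchrony]\label{thm:partial}
Let Assumptions~\ref{asm:f} and~\ref{asm:partial} and condition
\eqref{eq:step} hold. For either method and every $k\in\N$,
\begin{align}
\bn{\bx^k-\bx^\star}
&\le q^{\lfloor (k+D)/(B+D+1)\rfloor}\bn{\bx^0-\bx^\star}\label{eq:new}\\
&\le \rho^{\lfloor k/(B+D+1)\rfloor}\bn{\bx^0-\bx^\star},\label{eq:old}
\end{align}
where $\bx^\star$ is the unique fixed point of $\T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:partial}.
\end{proof}

Theorem~\ref{thm:total} and the bound \eqref{eq:old} are Theorems 1 and 2
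of \cite{wu}, with the same step-sizes and the same $\rho$. In degenerate
cases, such as DGD-ATC with $\mu_i=L_i=1/\alpha$ for all $i$, the formula
gives $\rho=0$; the proofs cover these cases too. The distance from
$\bx^\star$ to the minimizer of $\sum_i f_i$ is a separate question that
does not involve asynchrony, and is treated in \cite{yuan,wu,wu2}.

\subsection{Comparison with Related Proofs}

All the proofs below start from a contraction estimate like
Lemma~\ref{lem:T}. We group them by what they do next.

\noindent\textbf{\emph{Delayed sequence inequalities}}: The proof in
\cite{wu} obtains $\bx^\star$ by minimizing a penalized cost. It then
invokes one theorem of \cite{fj} for each model of asynchrony, and these
rest on lemmas for delayed sequences. Two side conditions arise. The
existence lemma for DGD-ATC assumes that $W$ is positive definite. The
quoted theorems assume $0\in\K_i$ for all $i$, which \cite{wu} states can
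be dropped. The present proof uses none of these results and needs
neither condition.

\noindent\textbf{\emph{Nested boxes}}: The shortest earlier route we know
combines \cite{chen} with the classical argument of
\cite{baudet,bertsekas,bt}. Written out, it has four steps:
\begin{enumerate}
\item obtain $\bx^\star$ from Banach's theorem in $\R^{nd}$;
\item show by induction that the run stays in the initial box around
$\bx^\star$;
\item construct macro-iterations, and show by a further induction that
each one moves the run into a smaller box;
\item bound the length of the macro-iterations to get a rate.
\end{enumerate}
A similar partition of time is used in \cite{wu2}. One can replace step 3
by an estimate on the upper limit of the error, but steps 1 and 2 remain,
and the rate then needs its own argument.

\noindent\textbf{\emph{Contraction of trajectories}}: Here Banach's
theorem, which step 1 needs anyway, is applied to $\Phi$ instead of $\T$.
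That one application replaces steps 1--3. What remains for total
asynchrony is the fact that a continuous map preserves limits. What
remains for partial asynchrony is that each current value was computed
from data at most $B+D+1$ iterations old. In the stability theory from
which this device comes \cite{burton,islam}, the equilibrium is typically
given and one works with functions or sequences tending to it. Using all
convergent sequences lets the argument produce the equilibrium as well.
The last-update index in \eqref{eq:last} is standard; see,
e.g.,~\cite{wu2}.

The argument uses \eqref{eq:contr} for all pairs of points. It therefore
does not replace the general theory in \cite{bt,fj}, which also covers
maps that contract only towards their fixed point.

\section{An Exact Example}\label{sec:example}

The shorter proof gives a bound that DGD attains for all $B$ and $D$.
Take $n=2$, $d=1$, $f_1(x)=f_2(x)=x^2/2$, and
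$w_{11}=w_{22}=\alpha\in(0,1)$. Then \eqref{eq:step} holds,
$\bx^\star=0$, $q=1-\alpha$, and $\rho=\sqrt{1-\alpha}$. An update sets
$x_i$ to $q$ times the value read from the other node.

Put $\tau=B+D+1$ and $\bx^0=(1,1)$. For each $r\in\N$, let both nodes
update at iterations $r\tau+B,\ldots,r\tau+B+D$, each time reading the
other node's value from iteration $r\tau+B$. This schedule satisfies
Assumption~\ref{asm:partial}. We have $x_i^k=1$ for $k\le B$, and
$x_i^k=q\,x_j^{r\tau+B}$ for $j\ne i$ and $r\tau+B<k\le(r+1)\tau+B$.
Hence $x_i^k=q^{\lfloor(k+D)/\tau\rfloor}$, and \eqref{eq:new} is an
equality for every $k$.

\section{Conclusion}\label{sec:concl}

A run of asynchronous DGD or DGD-ATC is the fixed point of a contraction
on sequences. The schedule only decides which entries of a sequence are
read, and this cannot increase a supremum norm, which explains why the
step-sizes need no delay information. Both convergence theorems of
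\cite{wu} follow by checking that this contraction preserves a closed set.

\appendices

\section{Proof of Lemma~\ref{lem:T}}\label{app:T}

\textbf{Step 1: the estimate \eqref{eq:contr}.} By \eqref{eq:T},
\eqref{eq:q}, and the triangle inequality, it is enough to show that
$u\mapsto u-\gamma_{ij}\nabla f_j(u)$ is $c_{ij}$-Lipschitz.

If $f_j$ is $C^2$, then \eqref{eq:class} places the eigenvalues of its
Hessian in $[\mu_j,L_j]$. The Jacobian $I-\gamma_{ij}\nabla^2f_j$ is
symmetric, so its norm is at most $c_{ij}$, as required. In general,
convolve $f_j$ with a smooth probability density supported in
$\{v:\|v\|\le\varepsilon\}$. The result is smooth, and its gradient is an
average of translates of $\nabla f_j$. This gradient therefore satisfies
\eqref{eq:class} with the same constants and lies within $L_j\varepsilon$
of $\nabla f_j$. Apply the $C^2$ case and let $\varepsilon\to0$.

\textbf{Step 2: $q\le\rho<1$.} For $\lambda\in[\mu_j,L_j]$, since
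$0\le\gamma_{ij}L_j<2$,
\[
(1-\gamma_{ij}\lambda)^2=1-\gamma_{ij}\lambda(2-\gamma_{ij}\lambda)
\le1-\gamma_{ij}\mu_j(2-\gamma_{ij}L_j).
\]
By convexity of the square, with all sums over $j\in\Nb_i$,
\begin{align*}
\Big(\sum_j w_{ij}c_{ij}\Big)^2&\le\sum_j w_{ij}c_{ij}^2\\
&\le1-\sum_j w_{ij}\gamma_{ij}\mu_j(2-\gamma_{ij}L_j).
\end{align*}
For DGD, the last sum equals $\alpha\mu_i(2-\alpha L_i/w_{ii})$. For
DGD-ATC, it is an average of the numbers $\alpha\mu_j(2-\alpha L_j)$. In
both cases it is at least $\delta$ by \eqref{eq:delta}, so
$q^2\le1-\delta<1$. \qed

\section{Proof of Lemma~\ref{lem:S}}\label{app:S}

Let $Y,Y'\in\cS$. By \eqref{eq:last}, every block of $\Phi(Y)-\Phi(Y')$
is either zero or of the form $\T_i(Y[i,t])-\T_i(Y'[i,t])$. Hence
\eqref{eq:contr} gives
\[
\|\Phi(Y)-\Phi(Y')\|_{\sup}\le q\,\|Y-Y'\|_{\sup}.
\]
By Banach's theorem, $\Phi$ has a fixed point in $\cS$. The only fixed
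point of $\Phi$ is $X$. \qed

\section{Proof of Theorem~\ref{thm:total}}\label{app:total}

Let $\cS$ be the set of all convergent sequences. Take $Y\in\cS$ with
limit $\bu$, and let $Z=\Phi(Y)$. By Assumption~\ref{asm:total}, the
index $t$ in \eqref{eq:last} exists for large $k$, and both $t$ and
$s_{ij}^t$ tend to infinity with $k$. Since $\T_i$ is continuous,
\begin{equation}\label{eq:limit}
\bz^k\to\T(\bu).
\end{equation}
Thus $\Phi(\cS)\subseteq\cS$, and by Lemma~\ref{lem:S} the run $X$
converges to some $\bx^\star$. Taking $Y=Z=X$ in \eqref{eq:limit} gives
$\bx^\star=\T(\bx^\star)$. By \eqref{eq:contr} and $q<1$, the map $\T$
has no other fixed point. \qed

\section{Proof of Theorem~\ref{thm:partial}}\label{app:partial}

Assumption~\ref{asm:partial} implies Assumption~\ref{asm:total}, so
Theorem~\ref{thm:total} provides $\bx^\star$. Put $\tau=B+D+1$,
$m(k)=\lfloor(k+D)/\tau\rfloor$, $R=\bn{\bx^0-\bx^\star}$, and
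\[
\cS=\{Y:\ \bn{\by^k-\bx^\star}\le q^{m(k)}R\ \text{ for all }k\in\N\}.
\]
This is a closed subset of $\ell^\infty$ that contains the constant
sequence $\bx^\star$. Take $Y\in\cS$, let $Z=\Phi(Y)$, and consider the
two cases of \eqref{eq:last}.

If $t$ does not exist, then $k\le B$. So $m(k)=0$ and
$\|z_i^k-x_i^\star\|=\|x_i^0-x_i^\star\|\le q^{m(k)}R$.

If $t$ exists, then $t\ge k-B-1$. So $s_{ij}^t\ge k-\tau$, and therefore
$1+m(s_{ij}^t)\ge m(k)$. As $x_i^\star=\T_i(\bx^\star)$,
\eqref{eq:contr} gives
\[
\|z_i^k-x_i^\star\|\le\max_{j\in\Nb_i}q^{1+m(s_{ij}^t)}R\le q^{m(k)}R.
\]

Thus $\Phi(\cS)\subseteq\cS$, and Lemma~\ref{lem:S} gives $X\in\cS$,
which is \eqref{eq:new}. Finally, \eqref{eq:old} follows from
$q\le\rho<1$ and $m(k)\ge\lfloor k/\tau\rfloor$. \qed

\begin{thebibliography}{99}

\bibitem{wu} X. Wu, C. Liu, S. Magn\'usson, and M. Johansson,
``Delay-agnostic asynchronous distributed optimization,''
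arXiv:2303.18034, 2023.

\bibitem{yuan} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of
decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, no.~3,
pp.~1835--1854, 2016.

\bibitem{chen} J. Chen and A. H. Sayed, ``Distributed Pareto optimization
via diffusion strategies,'' \emph{IEEE J. Sel. Topics Signal Process.},
vol.~7, no.~2, pp.~205--220, 2013.

\bibitem{wu2} X. Wu, C. Liu, S. Magn\'usson, and M. Johansson,
``Asynchronous distributed optimization with delay-free parameters,''
arXiv:2312.06508, 2023.

\bibitem{baudet} G. M. Baudet, ``Asynchronous iterative methods for
multiprocessors,'' \emph{J. ACM}, vol.~25, no.~2, pp.~226--244, 1978.

\bibitem{bertsekas} D. P. Bertsekas, ``Distributed asynchronous
computation of fixed points,'' \emph{Math. Program.}, vol.~27,
pp.~107--120, 1983.

\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and
Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

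\bibitem{elbaz} D. El Baz, ``On parallel or distributed asynchronous
iterations with unbounded delays and possible out of order messages or
flexible communication for convex optimization problems and machine
learning,'' arXiv:2210.04626, 2022.

\bibitem{fj} H. R. Feyzmahdavian and M. Johansson, ``Asynchronous
iterations in optimization: New sequence results and sharper algorithmic
guarantees,'' arXiv:2109.04522, 2021.

\bibitem{burton} T. A. Burton, \emph{Stability by Fixed Point Theory for
Functional Differential Equations}. Dover, 2006.

\bibitem{islam} M. N. Islam and E. Yankson, ``Boundedness and stability
in nonlinear delay difference equations employing fixed point theory,''
\emph{Electron. J. Qual. Theory Differ. Equ.}, no.~26, pp.~1--18, 2005.

\end{thebibliography}

\end{document}
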